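# The complexity of multi-marginal optimal transport with $L^1$ cost beyond three marginals and one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For multi-marginal optimal transport with pairwise $L^1$ cost on a grid of $n=N^d$ points, a Sinkhorn iteration is known to take $O(n)$ operations when $d=1$ or when there are $l\le3$ marginals. We ask what happens in the remaining cases. For four or five marginals in the plane, we prove that an iteration has exactly the exponent of $N\times N$ matrix multiplication. Any method that finds the optimal scaling vectors to high accuracy also multiplies matrices. For general $l$ and $d$, we give an exact algorithm that lowers the cost from $O(n^l)$ to at most $n^{(l+3)/4}$, up to logarithms. Like the known linear recursions, it only adds and multiplies nonnegative numbers. Within this class, we prove unconditionally that linear complexity fails whenever $l\ge4$ and $d\ge2$. We also determine the optimal exponent in this class for four marginals in every dimension, and for every even $l$ when $l-1$ divides $d$.

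## 1. Introduction

Multi-marginal optimal transport (MMOT) [13] asks for the cheapest joint distribution with $l$ prescribed marginals. The usual numerical approach adds an entropy term and runs the Sinkhorn algorithm [5]. Its basic step is a tensor-vector product, which takes $O(n^l)$ operations for marginals on $n$ points.

Structure in the cost can reduce this work. Fast methods exist for trees [14], cycles [3], and costs of bounded treewidth or low rank [2], whereas general pairwise costs are NP-hard [1]. The pairwise $L^1$ cost couples every pair of marginals. Nevertheless, Chen, Chen, Luo, Jin and Wu [10], building on the two-marginal method of [19] (see also [11]), obtained $O(n)$ operations in two settings: any number of marginals on a line, and three marginals in higher dimensions. They also indicate, without proof, that the two extensions can be combined [10, Subsection 4.2].

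In this work, we study the cost of combining them. Let $\omega$ be the exponent of matrix multiplication, and put

$$
\kappa_l=1+\frac{\lfloor (l-1)^2/4\rfloor}{l-1}\le\frac{l+3}{4}.
$$

Thus $\kappa_4=5/3$, $\kappa_5=2$ and $\kappa_6=11/5$. Call a program *monotone* if it uses only additions, multiplications and nonnegative constants. The recursions for the Sinkhorn step in [10] are monotone. Table 1 lists our results.

| Case | Arbitrary programs | Monotone programs |
|---|---|---|
| $d=1$ or $l\le3$ [10] | $\Theta(n)$ | $\Theta(n)$ |
| $d=2$, $l=4,5$ | $n^{\omega/2+o(1)}$ | $\tilde\Theta(n^{3/2})$ |
| $d\ge2$, $l=4$ | $\Omega(n^{\omega/2})$ | $\tilde\Theta(N^{\lfloor5d/3\rfloor})$ |
| $l\ge4$ even, $l-1$ divides $d$ | $\Omega(n^{\omega/2})$ | $\tilde\Theta(n^{\kappa_l})$ |
| $d\ge2$, $l\ge4$ | $\Omega(n^{\omega/2})$ | $\tilde\Omega(n^{cl})$ and $\tilde O(n^{\kappa_l})$ |

*Table 1. Operations per tensor-vector product. Tildes hide powers of $\log N$, and $c>0$ is an absolute constant. The monotone lower bounds hold when the regularization parameter is at most the mesh size, even if an error of a factor 2 is allowed.*

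The recursions of [10] perform the same operations for every regularization parameter. Hence no recursion of that kind has linear complexity for four images. The cases worked out and tested in [10] are unaffected. We also show, at any fixed regularization, that leaving the Sinkhorn algorithm does not avoid matrix multiplication when high accuracy is required.

The closest work in complexity theory is that of Brand et al. [7] on Kronecker powers of tensors. They observe that two easy tensors built from matchings can have a four-cycle, and hence matrix multiplication, as their Kronecker product. Our reductions find such networks inside the $L^1$ kernel. Their general upper bounds, applied to this kernel with $N$ fixed and $d\to\infty$, give exponents $2.2967$ for $l=4$, $2.8774$ for $l=5$, and less than $l/2+1$ in general. A jump between three and four points, with a reduction that uses four quadrants, is also known in permutation pattern counting [12]. We further borrow the dyadic splitting of hierarchical matrices [15], tensor network contraction [21], and the counting method for monotone circuits [17, 18].

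Section 2 fixes the problem and the computational model. Section 3 treats four and five marginals in the plane, and Section 4 treats general $d$ and $l$. Section 5 constructs hard instances of the transport problem itself. Section 6 concludes.

## 2. The MMOT problem and the cost of a Sinkhorn iteration

Let $X=\{0,\dots,N-1\}^d$ index a grid of spacing $h$, and write $n=N^d$ and $[l]=\{1,\dots,l\}$. For $x=(x_1,\dots,x_l)\in X^l$, the cost and the kernel are

$$
c(x)=h\sum_{p<q}\|x_p-x_q\|_1,\qquad K(x)=\prod_{p<q}\prod_{a=1}^d\lambda^{|x_{p,a}-x_{q,a}|},\qquad \lambda=e^{-h/\varepsilon}\in(0,1).
$$

Let $\Pi$ be the set of probability tensors with marginals $u_1,\dots,u_l$. The regularized problem is

$$
W_\varepsilon=\min_{T\in\Pi}\sum_x\big(cT+\varepsilon T\ln T\big)=\varepsilon\min_{T\in\Pi}\sum_xT\ln\frac TK. \tag{2.1}
$$

Its solution has the form $T^*(x)=K(x)\prod_p\phi^*_p(x_p)$. Define

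$$
Z(\phi_1,\dots,\phi_l)=\sum_xK(x)\prod_p\phi_p(x_p),\qquad J_p=\frac{\partial Z}{\partial\phi_p}.
$$

The vectors $J_p$ are the tensor-vector products. A Sinkhorn iteration sets $\phi_p\leftarrow u_p\oslash J_p$ for $p=1,\dots,l$, where $\oslash$ is entrywise division.

A *program* is a fixed sequence of additions, subtractions and multiplications. It may use arbitrary constants depending on $N$ and $\lambda$. Let $F(l,d)$ be the least number of operations that computes $Z$, and let $F^+(l,d)$ be the least number for monotone programs. Asymptotic notation refers to $N\to\infty$, with constants depending on $l$ and $d$.

We use three standard facts.

1. Reverse differentiation computes all partial derivatives of a program's output at a constant multiple of its cost [4], and it preserves monotonicity. Conversely, $Z=\langle\phi_p,J_p\rangle$, and computing $J_p$ takes $\Omega(n)$ operations. So $Z$ and $J_p$ have the same complexity up to a constant factor, in both models.
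2. If $\phi_{l+1}$ is the unit vector at the origin, the kernel for $l+1$ marginals reduces to $K(x)\prod_p\lambda^{\|x_p\|_1}$. The extra factors can be absorbed in the inputs. So lower bounds pass from $l$ to $l+1$.
3. Multiplying two $m\times m$ matrices takes $\Omega(m^\omega)$ operations, and $O(m^\beta)$ suffice for every $\beta>\omega$ [8, Chapter 15]. Here $\omega\ge2$, and a recent preprint gives $\omega\le9/4$ [23]. Our proofs do not use its value.

## 3. An algorithm for planar MMOT with matrix multiplication complexity

**Theorem 3.1.** *Let $l\in\{4,5\}$ and $\lambda\in(0,1)$. Then $F(l,2)=\Omega(N^\omega)$, and $F(l,2)=O(N^\beta)$ for every $\beta>\omega$. Moreover, $F^+(l,2)=\tilde O(N^3)$. The constants do not depend on $\lambda$.*

Subsections 3.1 and 3.2 prove the upper bounds, and Subsection 3.3 proves the lower bound.

### 3.1. Dyadic splitting of the kernel

This subsection applies to all $l$ and $d$. After padding the inputs with zeros, assume $N=2^L$. Write each coordinate with $L$ binary digits, the most significant first.

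For $0\le k<L$, let $\xi^{(k)}$ be the integer formed by the first $k$ digits of $\xi$ followed by $10\cdots0$. For $e\in\{0,1\}$, put $\chi_{k,e}(\xi)=\lambda^{|\xi-\xi^{(k)}|}$ if digit $k+1$ of $\xi$ is $e$, and $\chi_{k,e}(\xi)=0$ otherwise. If $\xi\ne\eta$ agree in exactly $k$ leading digits, then $\xi^{(k)}=\eta^{(k)}$ lies between them. Therefore

$$
\lambda^{|\xi-\eta|}=\mathbb 1[\xi=\eta]+\sum_{k=0}^{L-1}\sum_{e=0}^1\mathbb 1[\xi^{(k)}=\eta^{(k)}]\,\chi_{k,e}(\xi)\,\chi_{k,1-e}(\eta). \tag{3.1}
$$

Insert (3.1) for every pair of marginals and every axis, and expand. Each term prescribes the exact number of common leading digits for each pair on each axis. Unless the term vanishes identically, some tuple realizes these numbers. Agreement in the first $j$ digits on axis $a$ then defines a partition $P_{a,j}$ of $[l]$, and $P_{a,j+1}$ refines $P_{a,j}$.

Such a chain of partitions changes at most $l-1$ times, so there are $O(L^{l-1})$ chains per axis. The chains determine the term up to $O(1)$ choices of the digits $e$. Hence $Z$ is a sum of $O(L^{d(l-1)})$ expressions

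$$
\sum_x\prod_p\psi_p(x_p). \tag{3.2}
$$

Here $\psi_p$ is $\phi_p$ multiplied entrywise by weights in $[0,1]$. The sum runs over the tuples in which, for all $a$ and $j$, the members of each block of $P_{a,j}$ have the same $j$-th digit on axis $a$.

Thus each block of each $P_{a,j}$ carries one free binary variable. We sum out the variables of the one-element blocks in $O(n)$ operations. We call the remaining blocks *bonds*, counted separately for each $(a,j)$. Every marginal lies in at most $dL$ bonds.

For $S\subseteq[l]$, let $\Psi_S$ be $\prod_{p\in S}\psi_p$ summed over the variables of all blocks contained in $S$. It depends only on the bonds that meet both $S$ and its complement. Let $\partial S$ be the number of those bonds. The value of (3.2) is $\Psi_{[l]}$.

If $[l]=S_1\sqcup S_2\sqcup S_3$, we can *merge* $S_1$ and $S_2$ by

$$
\Psi_{S_1\cup S_2}(y_0,y_1,y_2)=\sum_{y_3}\Psi_{S_1}(y_0,y_1,y_3)\,\Psi_{S_2}(y_0,y_3,y_2). \tag{3.3}
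$$

Here $y_0$ collects the bonds that meet all three sets. The vectors $y_1$, $y_2$, $y_3$ collect those that meet only $S_1$ and $S_3$, only $S_2$ and $S_3$, and only $S_1$ and $S_2$, respectively. The *width* $w$ of the merge is the total number of these bonds. Direct evaluation of (3.3) is monotone and takes $O(2^w)$ operations.

### 3.2. Fast tensor-vector product for four and five marginals

**Lemma 3.2.** *Let $l\in\{4,5\}$, and fix a term (3.2) and an axis. There are a split $[l]=U\sqcup U'$ with $|U|=2$ and an integer $0\le t\le L$ such that, on this axis:*

*(a) at most $t$ bonds meet both $U$ and $U'$;*

*(b) at most $L$ bonds meet $U$, and at most $L$ meet $U'$;*

*(c) there are at most $2L-t$ bonds.*

*Proof.* Since $l\le5$, each digit position has at most two bonds. If no position has two, take $t=L$ and any split.

Otherwise, let $t+1$ be the first position with two bonds. One of them has two elements, and we call it $U$. From this position on, every bond lies inside $U$ or inside $U'$. Each of these sets has at most three elements, so it contains at most one bond per position. Each of the first $t$ positions has at most one bond. The three bounds follow. ∎

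Now let $d=2$. Let $(U,U',t)$ and $(V,V',t')$ be the data of the two axes, ordered so that $t\le t'$. By (a) and (c),

$$
\partial U=\partial U'\le t+(2L-t')\le2L.
$$

For $l=4$, we build $U$ and $U'$ from their elements and then merge them. For $l=5$, two of the three elements of $U'$ lie on the same side of $V\sqcup V'$. By (b), this pair $S$ has $\partial S\le2L$, so we build $U'$ by way of $S$. In both cases, every array that occurs has at most $N^2$ entries.

Let $n_i$ be the number of values of $y_i$ in one of these merges. Then $n_0n_1n_2$, $n_0n_1n_3$ and $n_0n_2n_3$ are at most $N^2$. Put $b=\min(n_1,n_2,n_3)$, so that $b\le N$. The merge splits into

$$
n_0n_1n_2n_3/b^3\le N^2/b^2
$$

products of $b\times b$ matrices. It therefore costs $O(N^2b^{\beta-2})=O(N^\beta)$ for any $\beta>\omega$. Summing over the terms (3.2) adds a logarithmic factor, which is absorbed because $\beta>\omega$ is arbitrary. Classical matrix multiplication gives the monotone bound $\tilde O(N^3)$.

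### 3.3. Matrix multiplication from one tensor-vector product

We first describe a placement of the marginals that all our lower bounds use. Let $Q_1,\dots,Q_d$ be partitions of $[l]$, and let $r$ be an integer such that each has at most $N/r$ blocks. Number the blocks of $Q_a$ from $0$, and let $b_a(p)$ be the number of the block containing $p$. Confine marginal $p$ to the box

$$
x_{p,a}=r\,b_a(p)+\xi_{p,a},\qquad 0\le\xi_{p,a}<r.
$$

On each axis, marginals in different blocks appear in a fixed order, so their distance is a linear function. Hence, on these boxes,

$$
K(x)=\prod_pD_p(x_p)\prod_{a=1}^d\ \prod_{\substack{p<q\\ b_a(p)=b_a(q)}}\lambda^{|\xi_{p,a}-\xi_{q,a}|}, \tag{3.4}
$$

where $D_p(x_p)=\prod_a\prod_q\lambda^{\operatorname{sgn}(b_a(p)-b_a(q))\,x_{p,a}}$.

Take $l=4$, $d=2$, $Q_1=\{12,34\}$, $Q_2=\{23,41\}$, $m=\lfloor N/12\rfloor$ and $r=6m$. The four marginals then occupy four quadrants. Write the local coordinates of marginal $p$ as $z_p=(i_p,j_p)$, where $j_p$ belongs to the axis on which $p$ shares a block with $p+1$ modulo 4. Then

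$$
K=\prod_{p=1}^4D_p(z_p)\,G_{j_p\,i_{p+1}},\qquad G=\big(\lambda^{|i-j|}\big)_{i,j=0}^{r-1}. \tag{3.5}
$$

We remove $G$ by the identity behind its classical tridiagonal inverse:

$$
(1+\lambda^2)\lambda^{|k|}-\lambda\cdot\lambda^{|k-1|}-\lambda\cdot\lambda^{|k+1|}=(1-\lambda^2)\,\mathbb 1[k=0].
$$

Let $R$ be the $r\times m$ matrix whose column $\alpha$, for $0\le\alpha<m$, has the entries

$$
(-\lambda,\ 1+\lambda^2,\ -\lambda,\ \lambda,\ -1-\lambda^2,\ \lambda)
$$

in rows $6\alpha,\dots,6\alpha+5$ and zeros elsewhere. Column $\alpha$ of $GR$ is $(1-\lambda^2)(e_{6\alpha+1}-e_{6\alpha+4})$, where the $e_i$ are unit vectors. Consequently,

$$
R^\top GR=\gamma I,\qquad \mathbf 1^\top GR=0,\qquad\gamma=2(1-\lambda^4). \tag{3.6}
$$

Given $m\times m$ matrices $A_p$, set $\phi_p=(RA_pR^\top)\oslash D_p$ on quadrant $p$ and $\phi_p=0$ elsewhere. This takes $O(N^2)$ operations, since each row of $R$ has one nonzero entry. By (3.5) and (3.6),

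$$
Z=\gamma^4\operatorname{tr}(A_1A_2A_3A_4),\qquad J_4(i,j)=\gamma^2D_4(i,j)\,\big(GRA_1A_2A_3R^\top G\big)_{ji}. \tag{3.7}
$$

At $(i,j)=(6\alpha'+1,6\alpha+1)$, the last factor equals $(1-\lambda^2)^2(A_1A_2A_3)_{\alpha\alpha'}$. With $A_3=I$, one tensor-vector product therefore yields every entry of $A_1A_2$. This completes the proof of Theorem 3.1. ∎

In particular, linear complexity for four images would give matrix multiplication in $O(m^2)$ operations.

### 3.4. Algorithm implementation

**Algorithm 1** (dyadic tensor-vector product).

*Input:* $\phi_1,\dots,\phi_l$ and $\lambda$. *Output:* $Z$ and $J_1,\dots,J_l$.

1. Set $Z$ and all $J_p$ to zero.
2. For each term (3.2):
   - form the $\psi_p$ and sum out the one-element blocks;
   - merge by (3.3), in the order of Subsection 3.2, 4.2 or 4.3;
   - add $\Psi_{[l]}$ to $Z$;
   - differentiate these steps in reverse, and add $\partial\Psi_{[l]}/\partial\phi_p$ to each $J_p$.

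**Remark 3.3.** The transport cost of the plan $K\prod_p\phi_p$ is $h\lambda\,\partial Z/\partial\lambda$. The parameter $\lambda$ enters (3.2) only through the weights, which are zero or nonnegative integer powers of $\lambda$. By the product rule, this cost is obtained from $l$ sums of the same form per term.

## 4. Generalizations

### 4.1. A lower bound for monotone programs

Call a partition of $[l]$ into three nonempty parts *balanced* if each part has at most $l/2$ elements. It *cuts* a block if the block meets at least two parts.

**Lemma 4.1.** *Let $l\ge4$ and $\lambda\le1/2$. Suppose that every balanced partition cuts at least $w$ blocks of $Q_1,\dots,Q_d$, counted over all axes. If a monotone program computes $\tilde Z$ with $Z/2\le\tilde Z\le2Z$ on all nonnegative inputs, then it has $\Omega((N/\log N)^w)$ multiplications.*

*Proof.* The polynomial $\tilde Z$ has nonnegative coefficients. Scaling one $\phi_p$ towards $0$ and towards $\infty$ shows that every monomial has degree one in each $\phi_p$. Evaluating at unit vectors shows that its coefficient tensor $\tilde K$ satisfies $K/2\le\tilde K\le2K$.

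Delete the gates that compute zero or do not contribute to the output. There is no cancellation, so each remaining gate $v$ is multilinear in the vectors $\phi_p$ with $p$ in some set $S(v)$, and independent of the others. Call $v$ *large* if $|S(v)|\ge l/2$. Call a large gate *critical* if it multiplies two operands that are not large.

Inputs are not large, and every large gate that is not critical has a large operand. By induction, every large gate is a sum of critical gates multiplied by polynomials with nonnegative coefficients. Applied to the output, this gives

$$
\tilde K=\sum_{v\text{ critical}}H_v .
$$

Each $H_v$ is a product of three nonnegative functions, of $x_{S_1}$, $x_{S_2}$ and $x_{S_3}$ respectively. Here $S_1$ and $S_2$ belong to the operands of $v$, and $S_3$ is the rest. This partition is balanced.

Put $s=\lceil w\log_2N\rceil+2$, $m=\lfloor N/(ls)\rfloor$ and $r=ms$. Then $\lambda^s\le m^{-w}/4$. Restrict to the boxes of (3.4) and to local coordinates divisible by $s$, and divide $\tilde K$ and all $H_v$ by $\prod_pD_p$.

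Call a tuple *consistent* if its local coordinates agree within every block. There are $m^B$ consistent tuples, where $B$ is the total number of blocks. By (3.4), $\tilde K\ge1/2$ on consistent tuples and $\tilde K\le2\lambda^s\le m^{-w}/2$ on the others.

Suppose there are fewer than $m^w$ critical gates. Then each consistent tuple $x$ can be assigned to a gate $v$ with $H_v(x)>m^{-w}/2$. Let $x$ and $x'$ be assigned to the same $v$, and let $S$ be one of its three parts. Then

$$
H_v(x_S,x'_{S^c})\,H_v(x'_S,x_{S^c})=H_v(x)H_v(x')>m^{-2w}/4 .
$$

If $x$ and $x'$ differed on a block meeting both $S$ and $S^c$, both tuples on the left would be inconsistent. The left side would then be at most $m^{-2w}/4$.

So $x$ and $x'$ agree on all cut blocks, and each gate receives at most $m^{B-w}$ tuples. Fewer than $m^w$ gates cannot receive all $m^B$ tuples, a contradiction. ∎

### 4.2. Higher dimensions

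**Theorem 4.2.** *Let $d\ge2$.*

*(i) For every $l\ge4$ and $\lambda\in(0,1)$, $F(l,d)=\Omega(n^{\omega/2})$.*

*(ii) For every $\lambda\in(0,1)$, $F^+(4,d)=\tilde O(N^{\lfloor5d/3\rfloor})$. For $\lambda\le1/2$, $F^+(4,d)=\tilde\Omega(N^{\lfloor5d/3\rfloor})$.*

*Proof.* (i) It suffices to treat $l=4$. Let $m=k^2$ be the largest square with $12m\le N$, and let each $Q_a$ be a perfect matching of $[4]$. For arrays $A_p$ with $d$ indices of range $m$, put $\phi_p=(R^{\otimes d}A_p)\oslash D_p$. By (3.4) and (3.6),

$$
Z=\gamma^{2d}\sum\prod_pA_p,
$$

with one summation index for each block.

Divide the axes into groups of two and at most one group of three. We choose $A_4$ as a product of indicators, one per group.

- On a group of two, use the matchings of Subsection 3.3, and let $A_4$ force its two indices to be equal.
- On a group of three, use all three matchings. Read the indices that marginal 4 shares with marginals 1, 2, 3 as pairs in $[k]^2$. Let $A_4$ force them to have the form $(\alpha_{12},\alpha_{13})$, $(\alpha_{12},\alpha_{23})$, $(\alpha_{13},\alpha_{23})$. (This network is the tetrahedron, whose circuit complexity is studied in [24].)

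Any two of $A_1,A_2,A_3$ now share an index of range $m^{d/2}$. The sum is thus the trace of a product of three arbitrary matrices of that order. Differentiating with respect to $A_3$ multiplies two matrices of order $\Theta(\sqrt n)$.

(ii) There are only three splits of $[4]$ into pairs. For each term (3.2), one split $U\sqcup U'$ is therefore given by Lemma 3.2 on at least $\lceil d/3\rceil$ axes. By (b) and (c), each of $U$ and $U'$ meets at most

$$
(2d-\lceil d/3\rceil)L=\lfloor5d/3\rfloor L
$$

bonds. This bounds the widths of the merges that build $U$, build $U'$, and join them.

For the lower bound, assign the three matchings to the axes as evenly as possible. A balanced partition has sizes $1,1,2$. It cuts all $2d$ blocks except the copies of its two-element part, of which there are at most $\lceil d/3\rceil$. Apply Lemma 4.1. ∎

Since $\lfloor5d/3\rfloor>d$ for $d\ge2$, monotone programs of linear size exist for all $\lambda$ only in the cases treated in [10]. Together with Theorem 3.1, we also get $F^+(5,2)=\tilde\Theta(N^3)$ for $\lambda\le1/2$.

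### 4.3. More marginals

**Theorem 4.3.** *For all $l\ge2$, $d\ge1$ and $\lambda\in(0,1)$,*

$$
F^+(l,d)=O\big(n^{\kappa_l}\log^{d(l-1)}N\big).
$$

*Proof.* Fix a term (3.2) and put $\Delta=dL$. Starting from $S=[l]$, we remove one marginal at a time. The merges are then performed in the opposite order.

Let $|S|=k\ge2$. For $v\in S$, count three kinds of bonds containing $v$:

- $i(v)$ is the number contained in $S$;
- $o(v)$ is the number not contained in $S$;
- $o_1(v)$ is the number that meet $S$ only in $v$.

Then $o_1(v)\le o(v)$ and $i(v)\le\Delta-o(v)$. The merge of $S\setminus\{v\}$ with $\{v\}$ has width $w=\partial S+i(v)$, and $\partial(S\setminus\{v\})=w-o_1(v)$.

Each bond counted by $\partial S$ contributes at least 2 to $\sum_{v\in S}(o(v)+o_1(v))$. Remove a $v$ that maximizes $o(v)+o_1(v)$. Then $o(v)+o_1(v)\ge2\,\partial S/k$, and hence $o(v)\ge\partial S/k$. It follows that

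$$
w\le\Big(1-\frac1k\Big)\partial S+\Delta,\qquad \partial(S\setminus\{v\})\le\Big(1-\frac2k\Big)\partial S+\Delta .
$$

We have $\partial[l]=0$ and $(k-2)(l-k)+(l-1)=(k-1)(l-k+1)$. By downward induction, the second inequality gives $\partial S\le\Delta\,k(l-k)/(l-1)$. The first then gives

$$
w\le\Delta\Big(1+\frac{(k-1)(l-k)}{l-1}\Big)\le\kappa_l\Delta .
$$

So every merge takes $O(2^{\kappa_l\Delta})=O(n^{\kappa_l})$ operations. ∎

The number $(l-1)\kappa_l-1$ is the treewidth of the line graph of the complete graph on $l$ vertices [16]. The complete graph also supplies the matching lower bound.

**Theorem 4.4.** *Let $l\ge4$ and $\lambda\le1/2$.*

*(i) If $l$ is even and $l-1$ divides $d$, then $F^+(l,d)=\tilde\Theta(n^{\kappa_l})$.*

*(ii) If $l$ is odd, then $F^+(l,d)=\tilde\Omega(n^{\kappa_l-1/l})$ for infinitely many $d$.*

*(iii) For every $d\ge2$, $F^+(l,d)=\tilde\Omega(n^{cl})$, where $c>0$ is an absolute constant.*

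*Proof.* In each case we choose partitions for Lemma 4.1.

(i) Decompose the complete graph on $[l]$ into $l-1$ perfect matchings, and use each on $d/(l-1)$ axes. A balanced partition with sizes $s_1,s_2,s_3$ cuts

$$
\frac{d}{l-1}\cdot\frac{l^2-s_1^2-s_2^2-s_3^2}{2}
$$

blocks. By convexity, this is smallest for the sizes $l/2,\ l/2-1,\ 1$, where it equals $d\kappa_l$. Theorem 4.3 gives the upper bound.

(ii) Let $l=2k+1$. Use every partition into one triple and $k-1$ pairs on the same number of axes. A set of size $s$ contains $d\,f(s)$ blocks, where

$$
f(s)=(k-1)\binom s2\Big/\binom l2+\binom s3\Big/\binom l3 .
$$

This function is convex on the nonnegative integers, so the sizes $k,k,1$ minimize the number of cut blocks. That number, divided by $d$, is

$$
k-2f(k)=\kappa_l-\frac{3(l-1)}{4l(l-2)}\ge\kappa_l-\frac1l .
$$

(iii) By fact 2 of Section 2 and the trivial bound $\Omega(n)$, we may assume $l=3k$ with $k\ge2$. By [20], there is a cubic bipartite multigraph on $2k$ vertices whose second eigenvalue is at most $2\sqrt2$. In it, every set $Y$ of at most $k$ vertices has at least $(3-2\sqrt2)|Y|/2\ge|Y|/12$ outgoing edges.

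Identify the marginals with the edges. Let $Q_1$ group them by left endpoint and $Q_2$ by right endpoint. The largest part $S$ of a balanced partition satisfies $l/3\le|S|\le l/2$. Let $Y$ be the set of vertices with three edges in $S$, and $Y'$ the set with one or two.

Then $3|Y|\le2|S|\le3k$. Every edge leaving $Y$ lies in $S$ and ends in $Y'$, so $|Y|\le24|Y'|$. Hence

$$
2l/3\le2|S|\le3|Y|+2|Y'|\le74|Y'| .
$$

So at least $l/111$ blocks are cut. Repeating $Q_1,Q_2$ on $\lfloor d/2\rfloor\ge d/3$ pairs of axes gives $w=dl/333$. ∎

For unrestricted algorithms, growth of the exponent with $l$ follows from the exponential time hypothesis (ETH). A similar consequence is known for permutation patterns [6].

**Proposition 4.5.** *Let $d=2$ and $\lambda=1/2$. Under ETH, no algorithm approximates $Z$ within a factor 2 in time $f(l)N^{o(l/\log l)}$, for any function $f$. This holds for inputs whose entries are zero or powers of two, given by their exponents.*

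*Proof.* Under ETH, satisfiability of $l$ binary constraints over a domain of size $m$ cannot be decided in time $f(l)m^{o(l/\log l)}$ [22]. By subdividing with equality constraints, we may assume that the constraint graph is bipartite.

Take one marginal per constraint, and let $Q_1$ and $Q_2$ group the constraints by their left and right variables. Put $s=\lceil2l\log_2m\rceil+3$, $r=ms$ and $N=lr$. Set $\phi_p=1/D_p$ at the local points $(s\alpha,s\alpha')$ such that constraint $p$ allows $(\alpha,\alpha')$, and $\phi_p=0$ elsewhere. By (3.4), $Z\ge1$ if the instance is satisfiable. Otherwise $Z\le m^{2l}2^{-s}\le1/8$. ∎

## 5. Hard instances of the transport problem

A solver for (2.1) need not compute tensor-vector products. We now show that it meets the same obstacle. In this section $d=2$, $l=4$, $N=12m$ and $h=1/N$. The parameter $\varepsilon>0$ is fixed, constants may depend on it, and $N$ is large.

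**Theorem 5.1.** *Each of the following reductions solves one instance of (2.1) and uses $O(N^2)$ further operations, including logarithms and rounding.*

*(i) The triangles of a graph on $m$ vertices can be counted from $W_\varepsilon$, given with absolute error $N^{-45}$.*

*(ii) The integer product of two $m\times m$ zero-one matrices can be found from the scaling vector $\phi_4^*$, given up to a scalar with entrywise relative error $N^{-35}$.*

*Conversely, suppose that the nonzero entries of the marginals are at least $N^{-O(1)}$. Then $W_\varepsilon$ and the scaling vectors can be computed to any inverse polynomial accuracy in $N^{\omega+o(1)}$ operations.*

### 5.1. The marginals

We use the four quadrants of (3.5). Let $\sigma=\mathbf 1^\top G\mathbf 1$ and

$$
\pi(z)=\sigma^{-4}\prod_pG_{j_p\,i_{p+1}} .
$$

Under this probability distribution, the four pairs $(j_p,i_{p+1})$ are independent. Each $z_p$ has the law $\mu=\nu\otimes\nu$, where $\nu=G\mathbf 1/\sigma$. The entries of $G$ lie in $[e^{-1/\varepsilon},1]$, so

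$$
\sigma\asymp N^2,\qquad\mu\asymp N^{-2},\qquad\pi\asymp N^{-8},\qquad\gamma\asymp1-\lambda^2\asymp N^{-1}.
$$

Call $f(i,j)$ *centered* if it has $\nu$-mean zero in each variable separately. For centered functions $f_q(z_q)$,

$$
\mathbb E_\pi\Big[\prod_{q\ne p}(1+f_q)\,\Big|\,z_p\Big]=1+\mathbb E_\pi\Big[\prod_{q\ne p}f_q\,\Big|\,z_p\Big],\qquad \mathbb E_\pi\prod_q(1+f_q)=1+\mathbb E_\pi\prod_qf_q . \tag{5.1}
$$

Indeed, every omitted product contains some $f_q$ with a neighbor on the cycle that is neither present nor conditioned on. The coordinate of $z_q$ facing that neighbor is independent of all other variables involved. Averaging over it gives zero.

For zero-one matrices $A_p$, put

$$
\delta=N^{-8},\qquad f_p=\delta RA_pR^\top,\qquad u_p=\mu\,(1+f_p).
$$

Then $|f_p|\le4\delta$, and $f_p$ is centered by (3.6). So $u_p$ is a probability vector on quadrant $p$.

**Lemma 5.2.** *Let $\rho=\pi\prod_p\psi_p(z_p)$ be a probability tensor with $1/2\le\psi_p\le2$. Suppose that its marginals satisfy $|\rho_p-u_p|\le\eta\mu$, where $\eta=o(1)$. Then $\mathrm{KL}(T^*\|\rho)=O(\eta^2)$, and*

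$$
W_\varepsilon/\varepsilon=\sum_p\big\langle u_p,\ln(\psi_p/D_p)\big\rangle-4\ln\sigma+O(\eta^2).
$$

*Proof.* Since $\rho/K=\sigma^{-4}\prod_p\psi_p/D_p$, every $T\in\Pi$ satisfies

$$
\sum T\ln(T/K)=\mathrm{KL}(T\|\rho)+\sum_p\big\langle u_p,\ln(\psi_p/D_p)\big\rangle-4\ln\sigma .
$$

Thus $T^*$ minimizes $\mathrm{KL}(\cdot\|\rho)$ on $\Pi$. The tensor

$$
T=\rho+\sum_p(u_p-\rho_p)(z_p)\prod_{q\ne p}\mu(z_q)
$$

has marginals $u_p$ and satisfies $|T-\rho|=O(\eta)\rho$. So $T\in\Pi$, and $\mathrm{KL}(T\|\rho)\le\sum(T-\rho)^2/\rho=O(\eta^2)$. ∎

### 5.2. The optimal value

Let $A_1=A_2=A_3$ be the adjacency matrix of the graph, and let $A_4=I$. By (3.7),

$$
\zeta:=\mathbb E_\pi\prod_pf_p=(\delta\gamma/\sigma)^4\operatorname{tr}(A_1^3),\qquad(\delta\gamma/\sigma)^4\asymp N^{-44}.
$$

Also $|\zeta|\le(4\delta)^4$. Take $\psi_p=1+f_p$ for $p\le3$ and $\psi_4=(1+f_4)/(1+\zeta)$. By (5.1), Lemma 5.2 applies with $\eta=O(\delta^3)$. It gives

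$$
W_\varepsilon/\varepsilon=\sum_p\Big\langle u_p,\ln\frac{1+f_p}{D_p}\Big\rangle-4\ln\sigma-\zeta+O(N^{-48}).
$$

The first two terms take $O(N^2)$ operations. So $W_\varepsilon$, known within $N^{-45}$, determines the integer $\operatorname{tr}(A_1^3)$. This is six times the number of triangles, which proves (i).

### 5.3. The scaling vectors

Let $A_1,A_2$ be the given matrices, $A_3=I$ and $A_4=0$. As in (3.7),

$$
g(i,j):=\mathbb E_\pi[f_1f_2f_3\mid z_4=(i,j)]=\frac{\delta^3\gamma^2\,(GRA_1A_2R^\top G)_{ji}}{\sigma^4\mu(i,j)} .
$$

We have $|g|\le(4\delta)^3$. The function $g$ is centered by (3.6), and $g(0,0)=0$ because row $0$ of $GR$ vanishes. Moreover, $g(6\alpha'+1,6\alpha+1)$ is $(A_1A_2)_{\alpha\alpha'}$ times a known factor of order $N^{-34}$.

Take $\psi_p=1+f_p$ for $p\le3$ and $\psi_4=1/(1+g)$. By (5.1), $\rho_4=\mu=u_4$, so $\rho$ is a probability tensor. Since $\psi_4=1-g+O(\delta^6)$, applying (5.1) with $-g$ in the fourth place gives $\rho_p=u_p(1+O(\delta^5))$ for $p\le3$. Lemma 5.2 and the Hellinger inequality yield

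$$
\sum\big(\sqrt{T^*}-\sqrt\rho\big)^2\le\mathrm{KL}(T^*\|\rho)=O(\delta^{10}).
$$

As $\rho\asymp N^{-8}$, it follows that, entrywise,

$$
\sigma^4\prod_p\frac{D_p\phi_p^*}{\psi_p}=\frac{T^*}{\rho}=1+O(N^{-36}).
$$

Compare two entries that differ only in $z_4$. This gives

$$
\frac{(D_4\phi_4^*)(0,0)}{(D_4\phi_4^*)(i,j)}=1+g(i,j)+O(N^{-36}).
$$

Relative error $N^{-35}$ in $\phi^*_4$ therefore determines each entry of $A_1A_2$ within $O(1/N)$. Rounding proves (ii).

For the converse, start the Sinkhorn algorithm at $\phi_p=u_p$. After each iteration, $T=K\prod_p\phi_p$ is a probability tensor, and the dual gap is

$$
W_\varepsilon-\varepsilon\sum_p\langle u_p,\ln\phi_p\rangle=\varepsilon\,\mathrm{KL}(T^*\|T).
$$

Carlier [9] proves that the dual gap decreases geometrically, at a rate depending only on $l$ and $\|c\|_\infty/\varepsilon$. It is initially $O(1)$, so $O(\log N)$ iterations make it smaller than any prescribed power of $1/N$.

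The entries of $K$ agree within a constant factor, and hence so do those of each $J_p$. Since $\phi_p^*=u_p\oslash J_p$, we have $T^*\asymp\prod_pu_p\ge N^{-O(1)}$ on its support. The Hellinger argument above then gives the scaling vectors as well. Each iteration costs $N^{\omega+o(1)}$ by Theorem 3.1. This proves Theorem 5.1. ∎

**Remark 5.3.** Both reductions remain valid if the $u_p$ are replaced by probability vectors within relative error $O(\delta^5)$. Numbers with $O(\log N)$ bits are therefore enough.

## 6. Conclusion

The linear recursions for the pairwise $L^1$ cost reach their limit at one dimension or three marginals. For four or five marginals in the plane, a Sinkhorn iteration has the exponent of matrix multiplication. In general, dyadic splitting reduces the exponent from $l$ to at most $\kappa_l\le(l+3)/4$. Among monotone programs, this is the best bound valid in all dimensions when $l$ is even, and it is within $1/l$ of the best when $l$ is odd.

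These results concern asymptotic operation counts. We have not implemented Algorithm 1 or optimized its logarithmic factors. The lower bounds do not exclude faster methods of moderate accuracy at fixed $\varepsilon$. The exact exponent for programs with subtraction remains open for $l\ge6$ in the plane, and for $l\ge4$ when $d\ge3$.
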